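# Can Any Meta-Learner Beat the Train-Train Constant?

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning uses many small tasks to learn a prior from which a new task can be solved with few examples. For the linear centroid problem with $T$ tasks, $n$ examples per task and dimension $d\approx\gamma n$, Bai et al. (2021) computed the errors of two methods. The train-train method has error $\rho_{\lambda,\gamma}R^2/T$, and the optimally tuned train-val method has error $(1+\gamma)R^2/T$. Their tasks all have identity input covariance, and in that model generalized least squares beats both.

We prove that no estimator can improve either constant once the covariance may vary with the task by an arbitrarily small fixed amount. This holds with Gaussian inputs and noiseless labels, even if the learner is told every task's true parameter. We find the exact minimax constant, as the variation tends to zero, for every number $m$ of test-time examples proportional to $d$. Cross-validation attains it for $m<n$. A reweighted train-train loss, whose ridge parameter may be negative, attains it for $m\ge n$ when $T=o(d^2)$. The constant has a sharp threshold: for $n<d$ and weak regularization, it is finite below $m=\sqrt{nd}$ and infinite above.

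## 1 Introduction

A meta-learner has two loops. The inner loop adapts a prior to one task, and the outer loop chooses the prior for which adaptation works best on average. The outer loop can score the adapted predictor on held-out examples (the *train-val method*) or on the examples used to fit it (the *train-train method*).

Bai et al. (2021) compared these choices for ridge regression biased towards a learned centroid. Without assumptions on the tasks, only the train-val loss is guaranteed to target the best centroid. On noiseless linear tasks with standard Gaussian inputs both do, and train-train is more accurate. At $d=n$, the optimally tuned constants are $32/27$ and $2$.

These results concern two particular estimators. In the same model, generalized least squares has constant $\max\{1,\gamma\}$, but it relies on a task's inputs being unrelated to its parameter. This leads to the following

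> **Question**: Can the train-train and train-val constants be improved by any method that tolerates a small dependence between a task's input distribution and its parameter?

We keep the Gaussian inputs and noiseless labels, and let each task's covariance lie within $\varepsilon$ of the identity. Our contributions are as follows.

- **A lower bound for all estimators** (Section 3). For every $\varepsilon>0$, the minimax constant is at least an explicit number $C_\gamma(a)$, where $a$ measures how much the inner loop adapts. It equals $\rho_{\lambda,\gamma}$ for the target of train-train and $1+\gamma$ for the target of tuned train-val. The number of tasks may grow at any rate, and the bound extends to other linear inner loops.
- **Matching estimators** (Section 4). The bound is exact as $\varepsilon\to0$. In particular, leave-one-out validation attains the train-train constant while remaining unbiased in the agnostic setting.
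- **A threshold in the number of test shots** (Section 4.2). Under weak regularization, the best centroid for $m<d$ shots can be learned at the dimension-free rate $1/T$ when $n>m^2/d$, and cannot when $n<m^2/d$.

### 1.1 Related work

**Meta-learning theory.** The centroid problem is due to Denevi et al. (2018), and the closest work is Bai et al. (2021). Chen and Chen (2022) compare such constants for one-step and Bayesian MAML, again with identity covariance. They and Gao and Sener (2020) also give upper bounds with task-dependent covariances, where the best prior is a weighted mean as in (1) below. Saunshi et al. (2021) study the split in representation learning.

**Lower bounds.** Lucas et al. (2021) prove minimax lower bounds up to constant factors. Konobeev et al. (2021) take Gaussian task parameters independent of the designs. They show that generalized least squares is optimal among unbiased estimators, and within a constant factor among all estimators. Our bound is strictly larger than its error, so it cannot be obtained in their model. Least favorable submodels are a standard device (van der Vaart, 1998, Chapter 25), and Chamberlain (1992) gives fixed-dimensional efficiency bounds for the mean of random coefficients that depend on the regressors. Here the target is different, and the dimension is proportional to the per-task sample size.

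**Random matrices and cross-validation.** We use known ridge asymptotics (Dobriban and Wager, 2018) and the orthogonal polynomials of the Marchenko–Pastur law (see Kusalik et al., 2007), and reprove the forms we need. The upper bounds build on two known equivalences: between leave-one-out and generalized cross-validation (Hastie et al., 2022), and between subsampling and ridge regularization (LeJeune et al., 2020; Patil and Du, 2023). Estimating powers of a covariance by products over disjoint samples appears in Kong and Valiant (2018). We use that idea to build hard instances. Bernacchia (2021) found a related benefit of negative inner learning rates in meta-training.

## 2 Preliminaries

For matrices, $\|\cdot\|$ is the operator norm and $\tau(A)=\operatorname{tr}(A)/d$. We write $S+\mu$ for $S+\mu I$.

**Tasks.** A task is a pair $(\Sigma,w)$. Its examples are $x\sim N(0,\Sigma)$ in $\mathbb R^d$ with labels $y=x^\top w$. We draw $T$ tasks independently from a distribution $\Pi$ and observe $n$ examples $(X_t,y_t)$ from each. Fix $R,B>0$. For $\varepsilon\in[0,1/2]$, let $\mathcal P_\varepsilon$ contain all $\Pi$ with
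$$\|\Sigma-I\|\le\varepsilon\ \text{ a.s.},\qquad \mathbb E\|w-\mathbb Ew\|^2\le R^2,\qquad \|\mathbb Ew\|\le B.$$
The matrix $\Sigma$ and the vector $w$ may be dependent. The model of Bai et al. has $\varepsilon=0$.

**Inner loop and test time.** Given a centroid $w_0$ and $m$ examples from a new task, the inner loop returns $w_0+(X^\top X+m\lambda)^{-1}X^\top(y-Xw_0)$. Its test loss is
$$L(w_0)=\tfrac12\mathbb E\big[(w-w_0)^\top W(\Sigma)(w-w_0)\big],\qquad W(\Sigma)=\mathbb E[M\Sigma M\mid\Sigma],$$
where $M=\lambda(X^\top X/m+\lambda)^{-1}$. For $m=0$ there is no adaptation and $W(\Sigma)=\Sigma$. The best centroid and the minimax risk are
$$w_\star(\Pi)=\mathbb E[W(\Sigma)]^{-1}\mathbb E[W(\Sigma)w],\qquad \mathfrak R_\varepsilon=\inf_{\hat w_0}\sup_{\Pi\in\mathcal P_\varepsilon}\mathbb E\|\hat w_0-w_\star(\Pi)\|^2. \tag{1}$$
Bai et al. evaluate train-train with $m=n$, and train-val with $m$ equal to the size of the training split. Their optimal split has $m=0$.

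**The proportional limit.** We fix $\lambda>0$ and let $d\to\infty$ with $d/n\to\gamma\in(0,\infty)$ and $T=T_d\to\infty$. Either $m=0$, in which case we set $a=0$, or $d/m\to\gamma'\in(0,\infty)$. In the second case, define $\kappa>0$ and $a\in(0,1)$ by
$$\kappa\Big(1-\frac{\gamma'}{1+\kappa}\Big)=\lambda,\qquad a=\frac1{1+\kappa}.$$
Thus $ad$ is asymptotically the number of degrees of freedom fitted by the inner loop. Set
$$C_\gamma(a)=1+\sum_{j\ge1}\gamma^j a^{2j-2}\big(j-(j+1)a\big)^2, \tag{2}$$
with $0^0=1$. This series is finite exactly when $\gamma a^2<1$.

## 3 A lower bound for every meta-learner

**Theorem 1** (Lower bound for the ridge inner loop). *For every $\varepsilon\in(0,1/2]$ and every sequence $T\to\infty$,*
$$\liminf_{d\to\infty}\frac{T}{R^2}\,\mathfrak R_\varepsilon\ \ge\ C_\gamma(a).$$
*This remains true if the learner also observes $w_1,\dots,w_T$. If $m/n\to1$, then $C_\gamma(a)$ is the train-train constant $\rho_{\lambda,\gamma}$ of Bai et al. If $m=0$, it is $1+\gamma$.*

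The proof uses only one property of ridge regression. Consider maps $W=W_d$, defined for $\|\Sigma-I\|\le1/2$, that are positive definite, uniformly bounded, and commute with orthogonal conjugation. We say that $W$ has *profile* $g$, where $g(1)>0$, if each probability measure $\nu$ on $[1/2,3/2]$ has a smooth function $g_\nu$ on that interval such that:

- $\|W(\Sigma_d)-g_\nu(\Sigma_d)\|\to0$ whenever the spectral distribution of $\Sigma_d$ tends to $\nu$;
- $g_\nu\to g$ uniformly, with each derivative, as $\nu$ tends to the point mass at $1$.

**Theorem 2** (General inner loops). *Suppose $W$ has profile $g$, and let $c_j=g^{(j)}(1)/(j!\,g(1))$. Then the lower bound of Theorem 1 holds with $\sum_{j\ge0}\gamma^jc_j^2$ in place of $C_\gamma(a)$.*

When $g$ is analytic on the closed disc of radius $\sqrt\gamma$ about $1$, this constant is the mean of $|g/g(1)|^2$ over the boundary circle. Ridge regression has
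$$\frac{g(1+z)}{g(1)}=\frac{1+z}{(1+az)^2}, \tag{3}$$
and the constant becomes infinite when the pole reaches the disc. One gradient step of size $\eta$ has $g(\sigma)=\sigma[(1-\eta\sigma)^2+\eta^2\gamma']$, so Theorem 2 also covers one-step MAML.

**Proof intuitions.** The target weights each task by $W(\Sigma)$, but the learner sees only the sample covariance $S$. We hide a small vector $\xi$ by setting $w=\Psi\xi+u$, where $u$ is Gaussian and the random matrix $\Psi$ is correlated with $\Sigma$. The target moves at a speed determined by $\mathbb E\tau(W\Psi)$. The information about $\xi$ is determined by the posterior mean of $\Psi$.

The main step makes this posterior mean close to any prescribed polynomial $f(S)$. We draw $\Sigma^{-1}$ from a Wishart distribution. Given the inputs, $\Sigma^{-1}$ is then itself a sample covariance of latent Gaussian vectors. Splitting these vectors into groups gives independent estimates of a matrix close to $S$, and their products give the powers of $S$. We then optimize over $f$. The proofs are in Appendix B.

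## 4 Is the lower bound attained?

### 4.1 Two optimal methods

Each method minimizes a sum of per-task quadratic losses and projects the result onto the ball of radius $B+R$.

> **Complete cross-validation** ($m<n$). Average the train-val loss over all splits with $m$ training examples.

Every term has expectation $L(w_0)$, and this holds without the Gaussian or linear assumptions (Bai et al., Theorem 1(a)). For $m=n-1$, this is leave-one-out validation.

For the second method, put $s=m/n$ and $\mu_0=\kappa(1-\gamma a)$. For each task, define
$$Q(\mu)=(XX^\top/n+\mu)^{-1},\qquad v=\operatorname{tr}(Q)/n,\qquad v_2=\operatorname{tr}(Q^2)/n.$$

> **Calibrated train-train** ($m>0$). Solve $\mu=s\lambda+(1-s)/v(\mu)$ in a short interval $\mathcal I$ centered at $\mu_0$. At the solution, use the loss
> $$\frac{s}{v^2-(1-s)v_2}\cdot\frac1{2n}\|Q(y-Xw_0)\|^2.$$

We discard the task unless $Q\succ0$ on $\mathcal I$, the solution is unique, and the Hessian of the loss lies between $0$ and $L_0I$. The interval $\mathcal I$ and the constant $L_0$ depend only on $(\gamma,\gamma',\lambda)$. Up to a scalar weight, this is the train-train loss at ridge parameter $\mu$. Note that $\mu_0<0$ when $\gamma a>1$.

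**Theorem 3** (Matching upper bounds). *Suppose $\gamma a^2<1$ and $T/\log d\to\infty$. Then*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{d\to\infty}\ \frac T{R^2}\sup_{\Pi\in\mathcal P_\varepsilon}\mathbb E\|\hat w_0-w_\star\|^2= C_\gamma(a)$$
*holds for*

*(a) complete cross-validation, if $m<n$;*

*(b) calibrated train-train, if $m>0$ and $T=o(d^2)$.*

*In contrast, $\limsup_d T\mathfrak R_0/R^2\le\max\{1,\gamma\}<C_\gamma(a)$.*

The condition $\gamma a^2<1$ is automatic for $m\le n$. The proof is in Appendix C.

### 4.2 Implications

**Both constants of Bai et al. are minimax constants.** Each is optimal for its own target, and the two targets coincide at $\varepsilon=0$. For every $0<m\le n$ we have $\mu_0>0$ and $C_\gamma(a)=\rho_{\mu_0,\gamma}$ (Lemma A.1). So no estimator, split size or regularization gets below $\inf_\lambda\rho_{\lambda,\gamma}$ on $\mathcal P_\varepsilon$. At $d=n$, the constant $1$ is achievable at $\varepsilon=0$, while every $\varepsilon>0$ forces at least $32/27$.

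**Validation costs nothing.** Leave-one-out validation attains the train-train constant, and the plain train-train method is not even consistent on $\mathcal P_\varepsilon$. To see this, take $m=n$ and $(\Sigma,w)=((1\pm\varepsilon)I,\pm Re_1)$ with equal probabilities. By Lemma A.2, train-train weights a task by $(\lambda/\kappa_\Sigma)^2W(\Sigma)+O(1/d)$, where $\kappa_\Sigma$ is strictly increasing in the scale of $\Sigma$. Its population minimizer therefore stays a positive distance from $w_\star$.

**A threshold at $\sqrt{nd}$ shots.** Let $\gamma>1$. As $\lambda\downarrow0$, $a$ increases to $\min\{1,1/\gamma'\}$. Hence the constant is finite for all $\lambda$ if $\lim m/\sqrt{nd}\le1$. Otherwise $T\mathfrak R_\varepsilon\to\infty$ for all small $\lambda$. For $d=4n$ and $\lambda\downarrow0$, formula (2) gives:

| Test shots $m$ | $0$ | $n/2$ | $n$ | $3n/2$ | $>2n$ |
|---|---|---|---|---|---|
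| Minimax constant | $5$ | $4.02$ | $16/3$ | $21.6$ | $\infty$ |

## 5 Conclusion

The train-train and train-val constants cannot be improved once input covariances may depend slightly on the task. They are two values of one minimax formula, which also shows how far a learner can extrapolate to more test shots. We have not determined the rate beyond the threshold, the exact constant at a fixed $\varepsilon>0$, or whether $T=o(d^2)$ is needed when $m\ge n$.

## Appendix A: Two lemmas on sample covariances

### A.1 The constant as a Marchenko–Pastur integral

Let $\pi_\gamma$ be the Marchenko–Pastur law, the limiting spectral distribution of $X^\top X/n$ at $\Sigma=I$. Put $\mu(a)=(1-a)(1-\gamma a)/a$, so that $\mu_0=\mu(a)$. Define polynomials $p_j$ of degree $j$ by
$$G_a(x):=\frac{1-\gamma a}{1+(x-1-\gamma)a+\gamma a^2}=\sum_{j\ge0}(-a)^jp_j(x).$$
For small $a>0$ and $\kappa=(1-a)/a$, we have the parallel expansions
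$$\frac{\mu(a)}{x+\mu(a)}=(1-a)\sum_j(-a)^jp_j(x),\qquad \frac{\kappa}{\sigma+\kappa}=(1-a)\sum_j(-a)^j(\sigma-1)^j. \tag{4}$$

**Lemma A.1.** *We have $\int p_ip_j\,d\pi_\gamma=\gamma^j\mathbf 1\{i=j\}$. If $0<a<\min\{1,\gamma^{-1/2}\}$, then $\mu=\mu(a)>-(\sqrt\gamma-1)_+^2$ and*
$$C_\gamma(a)=\int_{x>0}\frac{x^2\,d\pi_\gamma}{(x+\mu)^4}\Big/\Big(\int_{x>0}\frac{x\,d\pi_\gamma}{(x+\mu)^2}\Big)^2. \tag{5}$$

For $\mu>0$, the right side is the limit of the train-train constant in Bai et al., namely $\rho_{\mu,\gamma}$.

*Proof.* For small $a$, the Marchenko–Pastur equation reads $\int(x+\mu(a))^{-1}d\pi_\gamma=a/(1-\gamma a)$. Also $\mu(a')-\mu(a)=(a-a')(1-\gamma aa')/(aa')$. Partial fractions then give $\int G_aG_{a'}\,d\pi_\gamma=(1-\gamma aa')^{-1}$, which is the orthogonality relation.

The bound on $\mu(a)$ is clear for $\gamma\le1$. For $\gamma>1$, it follows from $1/a+\gamma a>2\sqrt\gamma$.

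Let $F_a(x)=x/(x+\mu(a))$, and let $e_j(a)$ be the Taylor coefficients of $z\mapsto a(1+z)/(1+az)$. For small $a,a'$, (4) gives
$$\int_{x>0}F_a\,d\pi_\gamma=a,\qquad\int_{x>0}F_aF_{a'}\,d\pi_\gamma=\sum_j\gamma^je_j(a)e_j(a').$$
Both identities extend to the stated range by real analyticity. Differentiate the first in $a$ and the second in $a$ and $a'$, then set $a'=a$. We have $\partial_aF_a=(a^{-2}-\gamma)x/(x+\mu)^2$. The numbers $e_j'(a)$ are the coefficients of (3), namely $1$ for $j=0$ and $(-a)^{j-1}(j-(j+1)a)$ for $j\ge1$. This proves (5). ∎

### A.2 Expected ridge matrices

Let $X=Z\Sigma^{1/2}$, where $Z$ is a standard Gaussian $k\times d$ matrix and $d/k\to\bar\gamma\in(0,\infty)$. Put
$$Q=(XX^\top/k+\mu)^{-1},\quad F=X^\top QX/k,\quad M=I-F,\quad A=X^\top Q^2X/k,$$
and $v=\operatorname{tr}Q/k$, $v_2=\operatorname{tr}Q^2/k$. For $\mu>0$ and $S=X^\top X/k$, we have $M=\mu(S+\mu)^{-1}$ and $A=S(S+\mu)^{-2}$. Define the convex function
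$$\phi_k(t)=t-\frac tk\operatorname{tr}\big(\Sigma(\Sigma+t)^{-1}\big),\qquad t\ge0.$$

**Lemma A.2.** *Fix a compact interval $\mathcal I\subset(-(\sqrt{\bar\gamma}-1)_+^2,\infty)$. For small $\varepsilon$ and large $d$, the following hold uniformly over $\mu\in\mathcal I$ and $\|\Sigma-I\|\le\varepsilon$.*

*There is an event $\mathcal G$ of probability $1-e^{-\Omega(d)}$, depending only on the singular values of $Z$, on which $Q\succ0$ and $\|Q\|,\|Q^{-1}\|=O(1)$. The equation $\phi_k(t)=\mu$ has a unique positive root $\kappa_\Sigma$ with $D:=\phi_k'(\kappa_\Sigma)>0$. Both $\kappa_\Sigma$ and $D$ are of order one, and*
$$\mathbb E\,\mathbf 1_{\mathcal G}\big(|v-\kappa_\Sigma^{-1}|+|v_2-(\kappa_\Sigma^2D)^{-1}|\big)=O(1/d).$$
*Up to $O(1/d)$ in operator norm,*
$$\mathbb E\mathbf 1_{\mathcal G}M=\kappa_\Sigma(\Sigma+\kappa_\Sigma)^{-1},\quad \mathbb E\mathbf 1_{\mathcal G}A=D^{-1}\Sigma(\Sigma+\kappa_\Sigma)^{-2},\quad \mathbb E\mathbf 1_{\mathcal G}M\Sigma M=\kappa_\Sigma^2\,\mathbb E\mathbf 1_{\mathcal G}A.$$
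*If $\mathcal I\subset(0,\infty)$, we may take $\varepsilon=1/2$ and omit $\mathbf 1_{\mathcal G}$.*

*Proof.* The singular values of $Z$ lie within $t$ of $[|\sqrt d-\sqrt k|,\sqrt d+\sqrt k]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). So there is a Lipschitz cutoff $\chi\in[0,1]$, a function of the extreme singular values, such that $\mathcal G=\{\chi=1\}$ has the stated probability and the bounds on $Q$ hold on the support of $\chi$. We insert $\chi$ in every expectation below. Terms containing $\nabla\chi$ are exponentially small, and we omit them.

Direct differentiation gives
$$\sum_i\frac{\partial(QX)_{ib}}{\partial X_{ic}}=(kvM-A)_{cb},\qquad dF=\frac1k\big(M\,dX^\top QX+X^\top Q\,dX\,M\big).$$
Apply Gaussian integration by parts to the factor $X^\top$ in $F$ and in $MF=\mu A$, and differentiate the first identity in $\mu$. We obtain
$$\begin{aligned}
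\mathbb EF&=\Sigma\,\mathbb E[vM-A/k],\\
\mathbb EA&=\Sigma\,\mathbb E[v_2M-vA+\partial_\mu A/k],\\
\mu\,\mathbb EA&=\mathbb E\big[vM\Sigma M-\operatorname{tr}(\Sigma M)A/k-2M\Sigma A/k\big].
\end{aligned}\tag{6}$$
The scalars $v$, $v_2$ and $\operatorname{tr}(\Sigma M)/k$ have gradients of norm $O(1/d)$ in $Z$. By the Gaussian Poincaré inequality, their standard deviations are $O(1/d)$. We may therefore replace them by their means in (6).

Write $\bar\kappa=1/\mathbb Ev$ and $\bar v_2=\mathbb Ev_2$, both of order one. Up to $O(1/d)$, the first two identities give
$$\mathbb EF=\Sigma(\Sigma+\bar\kappa)^{-1},\qquad\mathbb EA=\bar v_2\bar\kappa^2\,\Sigma(\Sigma+\bar\kappa)^{-2}.$$
Take traces, using $\operatorname{tr}F/k=1-\mu v$ and $\operatorname{tr}A/k=v-\mu v_2$. This yields
$$\phi_k(\bar\kappa)=\mu+O(1/d),\qquad \bar v_2\bar\kappa^2\phi_k'(\bar\kappa)=1+O(1/d).$$
Thus $\phi_k'(\bar\kappa)$ is bounded below. Since $\phi_k''$ is bounded, a root with positive derivative lies within $O(1/d)$ of $\bar\kappa$. It is unique by convexity. This proves the claims about $v,v_2,M$ and $A$.

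The claim about $M\Sigma M$ follows from the third identity in (6), because $\mu+\mathbb E\operatorname{tr}(\Sigma M)/k=\kappa_\Sigma+O(1/d)$. For positive $\mathcal I$, all quantities in the displayed conclusions are bounded everywhere, so the indicator can be removed. ∎

## Appendix B: Proofs of Theorems 1 and 2

Apply Lemma A.2 with $k=m$ and $\mu=\lambda$. It gives
$$W(\Sigma)=\kappa_\Sigma^2D^{-1}\Sigma(\Sigma+\kappa_\Sigma)^{-2}+O(1/d),$$
where $\kappa_\Sigma$ and $D$ depend continuously on the spectral distribution of $\Sigma$. So ridge regression has the profile (3), and the same is immediate for $m=0$. If $m/n\to1$, then $\mu_0=\lambda$. Theorem 1 therefore follows from Theorem 2 and Lemma A.1.

We now prove Theorem 2. Fix $r\ge1$ and put
$$f(x)=\sum_{j=0}^rc_jp_j(x)=\sum_{j=0}^rf_jx^j,\qquad V_r=\int f^2d\pi_\gamma=\sum_{j=0}^r\gamma^jc_j^2.$$
It suffices to show that $\liminf_dT\mathfrak R_\varepsilon\ge V_r$ whenever $R>1$. Rescaling $w$ and letting $r\to\infty$ then gives the theorem.

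### B.1 Construction of the hard instances

Fix $\delta\le1/100$ with $3\sqrt\delta\le\varepsilon$. Choose $N$ with $d/N\to\delta$ and $r\mid N+n$. Let
$$K\sim\mathrm{Wishart}_d(N,I/N),\qquad\Sigma=K^{-1},\qquad Y=U(NK)^{1/2},$$
where $U$ is an independent uniform $(N+n)\times d$ matrix with orthonormal columns. Given $Y$, draw the $n$ rows of $X$ independently from $N(0,\Sigma)$, and let $S=X^\top X/n$.

The posterior density of $K$ given $X$ is proportional to
$$(\det K)^{(N+n-d-1)/2}\exp\big(-\tfrac12\operatorname{tr}K(N+nS)\big).$$
Hence $NK\mid X\sim\mathrm{Wishart}_d(N+n,\Gamma)$, where $\Gamma=(I+nS/N)^{-1}\preceq I$. By the polar decomposition of a Gaussian matrix, *given $X$, the rows of $Y$ are independent $N(0,\Gamma)$ vectors*.

Split the rows of $Y$ into $r$ equal groups, with sample covariances $\Gamma_1,\dots,\Gamma_r$. Define
$$H_i=\frac Nn(I-\Gamma_i),\qquad \Psi=\sum_{j=0}^rf_jH_1\cdots H_j,\qquad \tilde S=\frac Nn(I-\Gamma)=S(I+nS/N)^{-1}.$$
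Given $X$, the $H_i$ are independent with mean $\tilde S$.

The event $\mathcal E=\{\|\Sigma-I\|\le3\sqrt\delta\}$ has probability tending to one. We have $0\preceq\Gamma_i\preceq rK$ and $\|\tilde S\|\le N/n$. So on $\mathcal E$, the $H_i$ have norm $O(1/\delta)$ and
$$\|\Psi\|,\ \|f(\tilde S)\|\le b:=c(f,r,\gamma)\,\delta^{-r}. \tag{7}$$

For $\|\xi\|\le T^{-1/4}$, define $\Pi_\xi$ as follows. Draw $Y$ conditioned on $\mathcal E$, draw $u\sim N(0,I/d)$ independently, and output the task
$$(\Sigma,\ w=\Psi\xi+u).$$
For large $d$, $\Pi_\xi\in\mathcal P_\varepsilon$, since $R>1$ and $b\|\xi\|\to0$. From now on, $\mathbb E$ refers to this conditioned model and $\mathbb P_0$ to the unconditioned one.

The law of $(\Sigma,\Psi)$ is invariant under simultaneous orthogonal conjugation. So $\mathbb EW$ and $\mathbb E[W\Psi]$ are multiples of $I$, and
$$w_\star(\Pi_\xi)=\beta_d\,\xi,\qquad\beta_d=\mathbb E\tau(W(\Sigma)\Psi)\big/\mathbb E\tau(W(\Sigma)). \tag{8}$$

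### B.2 The information in one task

**Lemma B.1.** *For fixed $\delta$, the quantity $\Delta=\|\mathbb E[\Psi\mid X,w]-f(\tilde S)\|$ tends to zero in probability, uniformly over $\|\xi\|\le T^{-1/4}$.*

*Proof.* Fix $X$, unit vectors $e,e'$, and $t>0$. We have
$$e^\top(H_1\cdots H_j-\tilde S^j)e'=\sum_{i=1}^je^\top H_1\cdots H_{i-1}(H_i-\tilde S)\tilde S^{j-i}e'.$$
Under $\mathbb P_0$, given $X,H_1,\dots,H_{i-1}$, the $i$-th term is a bilinear form in $\Gamma_i-\Gamma$ with fixed vectors. After normalizing these vectors, it is an average of $(N+n)/r$ independent centered variables with bounded sub-exponential norm. On $\mathcal E$, the vectors have bounded norm. Bernstein's inequality therefore gives $c>0$, independent of $X,e,e'$, such that for large $d$,
$$\mathbb P_0\big(\mathcal E\cap\mathcal B\mid X\big)\le\tfrac12e^{-cd},\qquad\mathcal B=\{|e^\top(\Psi-f(\tilde S))e'|>t\}.$$
With probability tending to one, $\mathbb P_0(\mathcal E\mid X)\ge1/2$. For such $X$, the event $\mathcal B$ has probability at most $e^{-cd}$ given $X$ in the conditioned model.

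Let $\mathcal D$ be the KL divergence of the law of $Y$ given $(X,w)$ from its law given $X$. Comparing the law of $w$ given $(Y,X)$ with $N(0,I/d)$ shows that
$$\mathbb E\mathcal D=I(Y;w\mid X)\le\tfrac d2\,b^2\|\xi\|^2=o(d).$$
By data processing applied to $\mathbf 1_{\mathcal B}$, the probability of $\mathcal B$ given $(X,w)$ is at most $(\mathcal D+\log2)/(cd)$. This holds for all $e,e'$, so
$$\Delta\le t+2b\,\frac{\mathcal D+\log2}{cd}.$$
Since $t$ is arbitrary, the lemma follows. ∎

Let $\mathcal J(\xi)$ be the Fisher information of the observation $(X,w)$, which determines $(X,y)$. The score is $d\,\mathbb E[\Psi^\top(w-\Psi\xi)\mid X,w]$, and by (7),
$$\big\|\mathbb E[\Psi^\top(w-\Psi\xi)\mid X,w]-f(\tilde S)u\big\|\le\Delta\|w\|+2b^2\|\xi\|.$$
The right side tends to zero in $L^2$, because $\Delta\le2b$ and $\mathbb E\|w\|^4=O(1)$. Since $u$ is independent of $X$, uniformly in $\xi$,
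$$d^{-2}\operatorname{tr}\mathcal J(\xi)=\mathbb E\tau(f(\tilde S)^2)+o(1). \tag{9}$$

### B.3 The movement of the target

Write $x\approx y$ if $\lim_{\delta\to0}\limsup_d|x-y|=0$. We have $S=\Sigma^{1/2}S_0\Sigma^{1/2}$, where $S_0$ is a standard Gaussian sample covariance. Both $S$ and $\tilde S$ lie within $O(\sqrt\delta)(1+\|S_0\|)^2$ of $S_0$, and each moment of $\|S_0\|$ is bounded. Hence, locally uniformly in $\mu>0$,
$$\mathbb E\tau(f(\tilde S)^2)\approx V_r,\qquad\mathbb E\tau\big(\mu(S+\mu)^{-1}f(\tilde S)\big)\approx\int\frac{\mu f(x)}{x+\mu}\,d\pi_\gamma. \tag{10}$$

**Lemma B.2.** $\beta_d\approx V_r$.

*Proof.* For fixed $\delta$, the spectral distribution of $\Sigma$ converges in probability to a law $\nu_\delta$ supported within $3\sqrt\delta$ of $1$. Write $[h]_j$ for the $j$-th Taylor coefficient of $h$ at $1$.

Fix distinct large numbers $\kappa_0,\dots,\kappa_{2r}$ and set
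$$h_l(\sigma)=\frac{\kappa_l}{\sigma+\kappa_l},\qquad \mu_{l,\delta}=\kappa_l\Big(1-\gamma\int\frac{\sigma\,d\nu_\delta}{\sigma+\kappa_l}\Big)>0.$$
By Lemma A.2 with $k=n$, the matrix $\mathbb E[\mu_{l,\delta}(S+\mu_{l,\delta})^{-1}\mid Y]-h_l(\Sigma)$ is bounded and tends to zero in norm, in probability. Conditioning first on $Y$ and then on $X$, and using Lemma B.1 at $\xi=0$, we get
$$\mathbb E\tau(h_l(\Sigma)\Psi)=\mathbb E\tau\big(\mu_{l,\delta}(S+\mu_{l,\delta})^{-1}f(\tilde S)\big)+o(1).$$
As $\delta\to0$, $\mu_{l,\delta}\to\mu(1/(1+\kappa_l))$. So (10), (4) and orthogonality give
$$\mathbb E\tau(h_l(\Sigma)\Psi)\approx\sum_{j=0}^r\gamma^jc_j[h_l]_j. \tag{11}$$

By (4), the matrix $([h_l]_j)_{0\le l,j\le2r}$ is a rescaled Vandermonde matrix, and so is invertible. Choose coefficients $t_{l,\delta}$ so that $\sum_lt_{l,\delta}h_l$ matches $g_{\nu_\delta}$ to order $2r$ at $1$. These coefficients converge as $\delta\to0$. On the spectrum of $\Sigma$, the two functions differ by $O(\delta^{r+1/2})$. By (7), this difference changes the normalized trace against $\Psi$ by $O(\sqrt\delta)$. The definition of a profile and (11) now yield
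$$\mathbb E\tau(W(\Sigma)\Psi)\approx\sum_{j=0}^r\gamma^jc_j[g]_j=g(1)V_r.$$
Finally, $\mathbb E\tau(W(\Sigma))\approx g(1)$. ∎

### B.4 Proof of the main theorem

We use the van Trees inequality (Gill and Levit, 1995). For $T$ independent observations from a smooth family, and a continuously differentiable prior density that vanishes on the boundary of a cube and has information matrix $\mathcal J_0$, every estimator satisfies
$$\mathbb E\|\hat\xi-\xi\|^2\ge\frac{d^2}{T\,\mathbb E\operatorname{tr}\mathcal J(\xi)+\operatorname{tr}\mathcal J_0}.$$
Given $X$, our family is a Gaussian location mixture with bounded shifts, so the inequality applies.

Give the coordinates of $\xi$ independent densities $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$, where $h=T^{-1/4}d^{-1/2}$. Then $\|\xi\|\le T^{-1/4}$ and $\operatorname{tr}\mathcal J_0=\pi^2d^2\sqrt T$. By (8) and (9),
$$T\,\mathfrak R_\varepsilon\ge\frac{\beta_d^2}{\mathbb E\tau(f(\tilde S)^2)+o(1)+\pi^2T^{-1/2}}.$$
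Let $d\to\infty$ and then $\delta\to0$. By (10) and Lemma B.2, the right side tends to $V_r$. The left side does not depend on $\delta$, so Theorem 2 follows. ∎

## Appendix C: Proof of Theorem 3

Each per-task loss has the form $\frac12(w-w_0)^\top\hat W(w-w_0)$, with $\hat W=\hat W(X)\succeq0$. By Lemma A.2, there is a constant $\omega>0$ with $\|W(\Sigma)-\omega I\|=O(\varepsilon)+o(1)$. By Theorem 1, only the upper bounds need proof.

### C.1 From moments to risk

**Lemma C.1.** *Fix $\eta\in(0,1/4)$ and let $T/\log d\to\infty$. Suppose that for large $d$, uniformly over $\|\Sigma-I\|\le\varepsilon$,*
$$\|W(\Sigma)-\omega I\|\le\eta\omega,\quad\|\mathbb E[\hat W\mid\Sigma]-W(\Sigma)\|=o(T^{-1/2}),\quad\|\mathbb E[\hat W^2\mid\Sigma]\|\le\omega^2C.$$
*Then the risk on $\mathcal P_\varepsilon$ is at most $\big(C\frac{1+2\eta^2}{(1-2\eta)^2}+o(1)\big)R^2/T$.*

*Proof.* We have $w_\star-\mathbb Ew=(\mathbb EW)^{-1}\mathbb E[(W-\omega I)(w-\mathbb Ew)]$, which has norm at most $\eta R/(1-\eta)$. So $\|w_\star\|\le B+R$ and $\mathbb E\|w-w_\star\|^2\le(1+2\eta^2)R^2$.

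Before projection, the error is $\bar W^{-1}z$, where
$$\bar W=\frac1T\sum_t\hat W_t,\qquad z=\frac1T\sum_t\hat W_t(w_t-w_\star).$$
Given $\Sigma$, the matrix $X$ is independent of $w$. Also $\mathbb E[W(w-w_\star)]=0$. Hence $\mathbb E\|z\|^2\le\omega^2C(1+2\eta^2)R^2/T+o(1/T)$.

The bound $\mathbb E\operatorname{tr}e^{-\theta T\bar W}\le d\,\|\mathbb Ee^{-\theta\hat W}\|^T$ (Ahlswede and Winter, 2002), with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$\mathbb P\big(\lambda_{\min}(\bar W)<(1-2\eta)\omega\big)\le de^{-\Omega(T)}=o(1/T).$$
On this event the projected error is bounded. Off it, projection does not increase the error. ∎

It remains to check the bias condition, and the second-moment condition with $C=C_\gamma(a)+O(\varepsilon)+o(1)$.

### C.2 Proof of part (a)

The bias is zero. If $m=0$, then $\hat W=S$ and $\mathbb E[S^2\mid\Sigma]=(1+1/n)\Sigma^2+\operatorname{tr}(\Sigma)\Sigma/n$, which suffices.

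Let $m>0$. For a subset $J$ of the examples, put $S_J=X_J^\top X_J/m$ and $M_J=\lambda(S_J+\lambda)^{-1}$. Then $\hat W$ is the average of $M_{J\setminus i}x_ix_i^\top M_{J\setminus i}$ over $|J|=m+1$ and $i\in J$. The Sherman–Morrison formula gives
$$M_{J\setminus i}x_i=q_{J,i}M_Jx_i,\qquad q_{J,i}=1+x_i^\top M_{J\setminus i}x_i/(m\lambda).$$
Gaussian quadratic forms concentrate about their traces, and $1+\gamma'(1-a)/\lambda=\kappa/\lambda$. So for each $J$, in every fixed $L^p$,
$$\max_{i\in J}|q_{J,i}-\kappa/\lambda|=O(\varepsilon)+o(1). \tag{12}$$

Let $\bar A$ be the average of $S_J(S_J+\lambda)^{-2}$ over $|J|=m+1$, computed from the whitened inputs $X\Sigma^{-1/2}$. By (12), the resolvent identity and Minkowski's inequality, $\|\hat W-\kappa^2\bar A\|=O(\varepsilon)+o(1)$ in $L^2$. The matrix $\bar A$ is bounded, and $\mathbb E\bar A^2$ is a multiple of $I$. Unbiasedness gives $\kappa^2\mathbb E\tau(\bar A)\to\omega$. It therefore suffices to show that
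$$\mathbb E\tau(\bar A^2)/(\mathbb E\tau(\bar A))^2\to C_\gamma(a).$$

Take $\Sigma=I$, and write $P\simeq P'$ if $\mathbb E\|P-P'\|_F^2/d\to0$. Let $\bar M$ and $\bar M'$ be the averages of $M_J$ over subsets of sizes $m+1$ and $m$. They satisfy $\bar M\simeq\bar M'$, because $M_J-M_{J\setminus i}$ has rank one and norm at most one. From $I-M_J=\frac1{m\lambda}\sum_{i\in J}M_Jx_ix_i^\top$ and (12),
$$\kappa(I-\bar M)\simeq\operatorname*{avg}_{J,i}M_{J\setminus i}x_ix_i^\top=\frac{\bar M'S-s\lambda(I-\bar M')}{1-s}.$$
Multiply by $1-s$ and use $s\lambda+(1-s)\kappa\to\mu_0>0$. This gives $\bar M\simeq\mu_0(S+\mu_0)^{-1}$.

This relation holds for every $\lambda>0$, and both sides have locally bounded second derivatives in $\lambda$. So we may differentiate it, obtaining
$$\bar A\simeq\frac{d\mu_0}{d\lambda}\,S(S+\mu_0)^{-2},\qquad \frac{d\mu_0}{d\lambda}>0.$$
Lemma A.1 completes the proof. ∎

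### C.3 Proof of part (b)

By Lemma A.1, Lemma A.2 applies with $k=n$ on an interval around $\mu_0$. Let $\kappa_\Sigma$ solve $\phi_m(t)=\lambda$, and put $\mu_\Sigma=\phi_n(\kappa_\Sigma)$. These are within $O(\varepsilon)+o(1)$ of $\kappa$ and $\mu_0$. Also $\phi_n'(\kappa_\Sigma)$ is close to $1-\gamma a^2>0$. So $\kappa_\Sigma$ is also the root given by Lemma A.2 for $(n,\mu_\Sigma)$.

The method finds a zero of $\Xi(\mu)=\mu-s\lambda-(1-s)/v(\mu)$ and uses $\hat W=sA/(v^2\Xi')$ at that zero. Let $\zeta$ be the sum of the errors of $v$ and $v_2$ in Lemma A.2 at $\mu_\Sigma$, so that $\mathbb E\mathbf 1_{\mathcal G}\zeta=O(1/d)$. Since $\phi_n(t)=(1-s)t+s\phi_m(t)$, on $\mathcal G$ we have
$$\Xi(\mu_\Sigma)=O(\zeta),\qquad\Xi'(\mu_\Sigma)=s\,\frac{\phi_m'(\kappa_\Sigma)}{\phi_n'(\kappa_\Sigma)}+O(\zeta),\qquad\Xi''=O(1).$$
The main term of $\Xi'$ is bounded below.

Choose $\mathcal I$ short, then $\varepsilon$ small, and $L_0$ large. Outside an event of probability $O(1/d)$, $\mathcal G$ holds and $\zeta$ is below a small constant. The task is then kept, and the zero is $\mu_\Sigma+O(\zeta)$. Therefore
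$$\mathbb E\big\|\hat W-c_\Sigma\mathbf 1_{\mathcal G}A(\mu_\Sigma)\big\|=O(1/d),\qquad c_\Sigma=\kappa_\Sigma^2\,\frac{\phi_n'(\kappa_\Sigma)}{\phi_m'(\kappa_\Sigma)}.$$
Lemma A.2, used with $k=n$ and with $k=m$, gives $\mathbb E[\hat W\mid\Sigma]=W(\Sigma)+O(1/d)$. This bias is $o(T^{-1/2})$ when $T=o(d^2)$.

On $\mathcal G$, for fixed $Z$, the matrix $A$ is bounded and Lipschitz in $(\Sigma,\mu)$. Let $c$ be the limit of $c_I$. For $p=1,2$, the moment $\mathbb E[\hat W^p\mid\Sigma]$ is within $O(\varepsilon)+o(1)$ of $c^p\,\mathbb E[\mathbf 1_{\mathcal G}A^p]$ evaluated at $(I,\mu_0)$. By rotation invariance, this matrix is a multiple of $I$, and the multiple tends to
$$c^p\int_{x>0}\frac{x^p}{(x+\mu_0)^{2p}}\,d\pi_\gamma.$$
For $p=1$ the limit must be $\omega$. By (5), for $p=2$ it is $\omega^2C_\gamma(a)$. ∎

### C.4 The case $\varepsilon=0$

Here $W(I)=\omega_dI$ with $\omega_d\to\omega$. Let $P$ project onto the row space of $X$, so that $Pw=X^\dagger y$ is observed. Generalized least squares uses $\hat W=\omega_d\,dP/\min\{n,d\}$. Since $\mathbb EP=\mathbb EP^2=(\min\{n,d\}/d)I$, Lemma C.1 gives the constant $\max\{1,\gamma\}$.

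Finally, $\pi_\gamma$ gives mass $1/\max\{1,\gamma\}$ to $(0,\infty)$, and $x/(x+\mu_0)^2$ is not constant there. The Cauchy–Schwarz inequality in (5) gives $C_\gamma(a)>\max\{1,\gamma\}$ for $a>0$, and $C_\gamma(0)=1+\gamma$. ∎
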